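# A short proof of resilient trajectory tracking under actuation delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a thruster starts firing on its own, the other thrusters can only oppose it after a delay. For a planar model of orbital inspection, Bouvier, Panag, Woollands and Ornik showed that the spacecraft can still track a reference trajectory within an explicit tolerance, provided the uncontrolled thrust is Lipschitz and a thrust margin condition holds. We give a shorter proof with the same tolerance. We prescribe the response to a single impulse, so that the tracking error and the corrective thrust come from one integral stopped at two different times. A single estimate then bounds both. Like the original, our proof needs the current attitude and some information at start-up. If the initial state and the initial uncontrolled thrust are known, it needs no state predictor and a slightly smaller margin suffices. If only a delayed history is available, the same estimate gives the original guarantee for the original predictor feedback.

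## Notation

We write $\|\cdot\|$ for the Euclidean norm and the matrix norm it induces, and $a^+ := \max(a,0)$. For $P \succ 0$, the extreme eigenvalues are $\lambda_{min}^P$ and $\lambda_{max}^P$, and $\|z\|_P := \sqrt{z^\top P z}$. The largest eigenvalue of $(A+A^\top)/2$ is $\mu(A)$. Since $\frac{d}{dt}\|z\|^2 \le 2\mu(A)\|z\|^2$ along $\dot z = Az$, we have $\|e^{At}\| \le e^{\mu(A)t}$ for $t \ge 0$. The plane of thrust vectors is $\mathcal V := \{0\}^2 \times \mathbb R^2$. Signals are measurable, and differential equations hold almost everywhere.

## 1 Introduction

A satellite inspecting another one must stay close to its planned path, even if one of its thrusters stops obeying commands. Resilience theory [2] treats such a loss of control authority by measuring the uncontrolled thrust and opposing it with the remaining actuators. Bouvier, Panag, Woollands and Ornik [1] added a reaction delay to this setting. Their main result, Theorem 4 of [1], bounds the tracking error while keeping every thruster within its limits.

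The only proof of that theorem known to us is the original one, which has four stages. It estimates the error of a state predictor adapted from [3]. It differentiates a Lyapunov function along the perturbed closed loop. It solves the resulting differential inequality with the comparison lemma. Finally, it bounds the input by a further estimate.

We instead express the input directly in terms of past disturbances. This idea comes from disturbance feedback [4] and from system level synthesis [5, 6], where state and input constraints are checked on the closed-loop impulse response. The response we choose is the familiar one of predictor-based control [7, 8]. The estimate closest to ours is in Section 3 of Karafyllis [9], where variation of constants gives a disturbance gain of the same form for a linear predictor loop without input constraints. None of these tools is new. We use them to shorten the proof while keeping the constants of [1].

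The contributions of this work are twofold. Firstly, when the initial state and initial uncontrolled thrust are known, we prove Theorem 4 of [1] from one explicit formula and one integral bound. The proof has no predictor, no Lyapunov analysis of a perturbed system and no separate estimate of the input. It also removes one term from the margin condition. Secondly, when only a delayed history is known, as the proof in [1] tacitly assumes, the same bound certifies the feedback law of [1] in a few lines under the original margin condition. No result of [1] is used.

Section 2 describes the spacecraft and the information available to its controller. Section 3 contains the proofs, and Section 4 concludes.

## 2 Motivation and background

We use the model of [1] after the loss of control authority over thruster no. 4. The state $X = (x, y, \dot x, \dot y)$ of the chaser relative to the target follows

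$$
\dot X(t) = AX(t) + rR_\theta(t)\big(Bu(t) + Cw(t)\big), \qquad X(0) = X_0. \tag{1}
$$

Here $u(t) \in \mathcal U := [0,1]^4$ is the controlled input, $w(t) \in \mathcal W := [0,1]$ is the uncontrolled one, $r > 0$, and

$$
A = \begin{bmatrix} 0&0&1&0\\ 0&0&0&1\\ 3\Omega^2&0&0&2\Omega\\ 0&0&-2\Omega&0 \end{bmatrix}, \quad
B = \begin{bmatrix} 0&0&0&0\\ 0&0&0&0\\ 1&1&-1&-1\\ 1&-1&-1&1 \end{bmatrix}, \quad
C = \begin{bmatrix} 0\\0\\-\sqrt2\\0 \end{bmatrix},
$$

with $\Omega$ the orbital rate. The matrix $R_\theta(t)$ fixes the first two coordinates and rotates $\mathcal V$ by the attitude angle $\theta(t) = \operatorname{atan2}(y(t), x(t))$. The model is undefined at $x = y = 0$, so all statements concern solutions for as long as they are defined. Global existence is addressed at the end of Section 3.

The reference trajectory satisfies $\dot X_\text{ref} = AX_\text{ref} + rp_\text{ref}$, with $p_\text{ref}(t) \in \mathcal V$ and $\|p_\text{ref}(t)\| \le \rho_\text{ref}$. The thrust margin $\rho_{max}$ is the largest number such that

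$$
p - Cw \in B\mathcal U \quad \text{for all } w \in \mathcal W \text{ and all } p \in \mathcal V \text{ with } \|p\| \le \rho_{max}. \tag{2}
$$

Its value, $\sqrt2 - 1$, plays no role below.

The signal $w$ is $L$-Lipschitz and the delay is $\tau > 0$. At time $t$, the controller knows the reference, its own past inputs, its attitude up to time $t$, and the signals $X$ and $w$ up to time $t - \tau$. This is the information used by the control law of [1].

The statement in [1] does not say what is known during $[0,\tau)$. We treat two ways of supplying this information.

- **(S1) Known initial data.** The state $X_0$ is known at time $0$. The first readings $w(t-\tau)$ come from an $L$-Lipschitz extension $w : [-\tau,\infty) \to \mathcal W$. Knowing $w(0)$ is enough, since $w$ can be extended by that constant.
- **(S2) Known history.** The state $X_0$ need not be known at time $0$. Equation (1) already holds on $[-\tau, 0]$, the signal $w : [-2\tau,\infty) \to \mathcal W$ is $L$-Lipschitz, and the controller's records include this past.

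The proof in [1] relies on (S2), because it applies its predictor estimate from time $0$ onward.

**Remark.** Some start-up information is necessary. Suppose that $X_0 = X_\text{ref}(0)$ and that $u$ is the same on $[0,\tau]$ for every $w$. The signals $w \equiv 0$ and $w \equiv 1$ then lead to states at time $\tau$ that differ by $r\tau R_\theta(0)C + O(\tau^2)$, uniformly in $u$. For a small fixed $\tau$ this gap is bounded below independently of $L$, whereas the tolerance in [1] tends to $0$ with $L$.

**Problem 1.** Under (S1) or (S2), find a control law with values in $\mathcal U$ that achieves the tracking tolerance of [1] for every $L$-Lipschitz $w$.

## 3 Resilient tracking under actuation delay

### 3.1 Framework

We begin with the same compensation as [1]. We oppose the latest reading of $w$ and add a correction $v(t) \in \mathcal V$:

$$
Bu(t) = -Cw(t-\tau) + R_\theta^{-1}(t)\big(p_\text{ref}(t) + v(t)\big). \tag{3}
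$$

By (2), the right-hand side $b$ of (3) lies in $B\mathcal U$ as soon as

$$
\|v(t)\| + \rho_\text{ref} \le \rho_{max}. \tag{4}
$$

It is then produced by $u = \frac12\big((b_3+b_4)^+, (b_3-b_4)^+, (-b_3-b_4)^+, (b_4-b_3)^+\big) \in \mathcal U$.

Under (3), the error $Y := X - X_\text{ref}$ starts at $Y_0 := X_0 - X_\text{ref}(0)$ and obeys

$$
\dot Y = AY + r(v + d), \qquad d(t) := R_\theta(t)C\big(w(t) - w(t-\tau)\big). \tag{5}
$$

We only need two facts about $d$: it satisfies $\|d(t)\| \le \delta := \|C\|L\tau$, and its value at time $t$ is known at time $t + \tau$.

Fix any $K \in \mathbb R^{4\times4}$ such that $\tilde A := A - rBK$ is Hurwitz, and any $P, Q \succ 0$ with $\tilde A^\top P + P\tilde A = -Q$. The constants of [1] are

$$
\alpha := \frac{\lambda_{min}^Q}{2\lambda_{max}^P}, \qquad \beta := r\delta\sqrt{\lambda_{max}^P}, \qquad \gamma := r\|BK\|\,\frac{e^{\mu(A)\tau} - 1}{\mu(A)},
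$$

$$
\eta := \frac{1}{\sqrt{\lambda_{min}^P}}\max\Big(\|Y_0\|_P,\ \frac{\beta}{\alpha}(1+\gamma)\Big), \qquad \varepsilon := \|BK\|\eta + \gamma\delta .
$$

Theorem 4 of [1] states that if $\varepsilon + \rho_\text{ref} \le \rho_{max}$, then for every $L$-Lipschitz $w$ the spacecraft can maintain $\|Y(t)\| \le \eta$ for all $t \ge \tau$. These constants enter our proofs only through the following lemma.

**Lemma 1.** *Let $H(t) := rBKe^{At}$ for $t \in [0,\tau]$ and $H(t) := 0$ for $t > \tau$. Then $\int_0^\infty \|H(s)\|\,ds \le \gamma$, and for all $t \ge 0$,*

$$
\|e^{\tilde At}Y_0\| + r\delta(1+\gamma)\int_0^t \|e^{\tilde As}\|\,ds \le \eta. \tag{6}
$$

*Proof.* The first claim follows by integrating $\|e^{As}\| \le e^{\mu(A)s}$. Along $\dot z = \tilde Az$ we have $\frac{d}{dt}\|z\|_P^2 = -z^\top Qz \le -2\alpha\|z\|_P^2$. Hence $\|e^{\tilde At}z\| \le e^{-\alpha t}\|z\|_P/\sqrt{\lambda_{min}^P}$ for every $z$. By the definitions of $\beta$ and $\eta$, this gives $\|e^{\tilde At}Y_0\| \le \eta e^{-\alpha t}$ and $r\delta(1+\gamma)\|e^{\tilde As}\| \le \alpha\eta e^{-\alpha s}$. The left-hand side of (6) is therefore at most $\eta e^{-\alpha t} + \eta(1 - e^{-\alpha t}) = \eta$. ∎

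### 3.2 Open-loop controller

An impulse of $d$ goes unnoticed for a time $\tau$, during which its effect drifts under $A$. Once it is noticed, we make its effect decay under $\tilde A$. The response we prescribe is thus

$$
G(t) := \begin{cases} e^{At}, & 0 \le t \le \tau, \\ e^{\tilde A(t-\tau)}e^{A\tau}, & t \ge \tau. \end{cases}
$$

**Theorem 1.** *Assume (S1) and $\|BK\|\eta + \rho_\text{ref} \le \rho_{max}$. The inequality holds in particular when $\varepsilon + \rho_\text{ref} \le \rho_{max}$. Then there is a control law such that, for every $L$-Lipschitz $w$, we have $u(t) \in \mathcal U$ and $\|X(t) - X_\text{ref}(t)\| \le \eta$ for all $t \ge 0$.*

*Proof.* For $0 \le \sigma \le t$, define

$$
\Phi(t,\sigma) := e^{\tilde At}Y_0 + r\int_0^\sigma G(t-s)\,d(s)\,ds, \qquad v(t) := -BK\,\Phi\big(t, (t-\tau)^+\big). \tag{7}
$$

The correction $v(t)$ lies in $\mathcal V$. It uses only $Y_0$ and the values of $d$ up to time $t - \tau$, so the controller can compute it.

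The function $G$ is continuous and $G(0) = I$. It satisfies $\dot G = AG$ before $\tau$ and $\dot G = AG - rBKG$ after $\tau$. Therefore

$$
\frac{d}{dt}\Phi(t,t) = A\Phi(t,t) - rBK\,\Phi\big(t,(t-\tau)^+\big) + rd(t).
$$

This is equation (5), and $\Phi(0,0) = Y_0$. Hence $Y(t) = \Phi(t,t)$.

The equation for $G$ can also be written $\dot G = \tilde AG + H$, so $G(t) = e^{\tilde At} + \int_0^t e^{\tilde A(t-s)}H(s)\,ds$. Taking norms, integrating and exchanging the order of integration gives

$$
\int_0^t \|G(s)\|\,ds \le (1+\gamma)\int_0^t \|e^{\tilde As}\|\,ds .
$$

Since $\|d\| \le \delta$, inequality (6) now shows that $\|\Phi(t,\sigma)\| \le \eta$ for every $\sigma \in [0,t]$.

The choice $\sigma = t$ gives $\|Y(t)\| \le \eta$. The choice $\sigma = (t-\tau)^+$ gives $\|v(t)\| \le \|BK\|\eta$, so (4) holds and $u(t) \in \mathcal U$. ∎

This proves Theorem 4 of [1] under (S1), without the term $\gamma\delta$ in the margin condition. The law (7) is open-loop in the sense of Section 5.1 of [1]: after time $0$ it measures only the attitude and the delayed thrust. That section shows that an impulse of $w$ cannot be canceled exactly after a fixed correction time. The law (7) avoids this obstruction by spreading the correction over all later times.

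### 3.3 Closed-loop controller

We turn to (S2), where $X_0$ may be unknown at time $0$. The controller of [1] is (3) with

$$
v(t) = BK\big(X_\text{ref}(t) - X_p(t)\big), \qquad X_p(t) := e^{A\tau}X(t-\tau) + r\int_{t-\tau}^t e^{A(t-s)}R_\theta(s)\big(Bu(s) + Cw(s-\tau)\big)\,ds. \tag{8}
$$

Here we split the error as in [1], and Lemma 1 replaces the analysis that follows there.

**Theorem 2.** *Assume (S2) and $\varepsilon + \rho_\text{ref} \le \rho_{max}$. Then, for every $L$-Lipschitz $w$, the law (8) gives $u(t) \in \mathcal U$ and $\|X(t) - X_\text{ref}(t)\| \le \eta$ for all $t \ge 0$.*

*Proof.* Variation of constants in (1) gives $X(t) - X_p(t) = r\int_0^\tau e^{As}d(t-s)\,ds$. Thus $v = -BKY + h$, where $h(t) := \int_0^\tau H(s)d(t-s)\,ds$ has norm at most $\gamma\delta$. Solving (5) yields

$$
Y(t) = e^{\tilde At}Y_0 + r\int_0^t e^{\tilde A(t-s)}\big(d(s) + h(s)\big)\,ds .
$$

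By (6), $\|Y(t)\| \le \eta$. Hence $\|v(t)\| \le \|BK\|\eta + \gamma\delta = \varepsilon$, and (4) holds. ∎

**Remark.** Both laws have the form $v = -BKZ$ with $Z(t) := Y(t) - r\int_{t-\tau}^t e^{A(t-s)}d(s)\,ds$, where under (S1) we set $d := 0$ before time $0$. Under (S1), one can therefore switch from (7) to (8) at time $\tau$ without changing the input. So Theorem 1 also covers the feedback of [1] on $[\tau,\infty)$, the interval on which [1] defines it.

Equivalently, $Z$ is the solution of $\dot Z = \tilde AZ + re^{A\tau}d(t-\tau)$ with the same initial value. The correction $v$ on $[j\tau, (j+1)\tau]$ is thus fixed by the motion up to time $j\tau$. On that interval, (5) is an ordinary differential equation of linear growth, locally Lipschitz in $Y$ away from $x = y = 0$. Its solution exists and is unique step by step. It is global whenever the reference position stays at a distance greater than $\eta$ from the target.

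## 4 Conclusion and future work

With known initial data, the tracking guarantee of [1] follows from one bound on a prescribed impulse response. The corrective thrust is a fixed matrix times a truncation of the integral that gives the tracking error, so the thrust limits need no estimate of their own. With a delayed history instead, the same inequality (6) certifies the original predictor feedback.

Like [1], we assumed an exact model and an undelayed attitude. It would be useful to know how much tolerance and thrust margin are lost when the attitude is also measured with a delay.
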